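\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\Fa}{\mathcal F(a)}
\newcommand{\Hu}{\mathcal H^1}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\Nn}{\mathcal N}
\newcommand{\wto}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator*{\supess}{ess\,sup}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}

\title[Rectifiability and relaxation of $L^\infty$-functionals]
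{Rectifiability and the relaxation of degenerate $L^\infty$-functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Om\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain and let
$a:\overline\Om\to[0,1]$ be continuous. We study the functionals
$$F(u)=\supess_{x\in\Om}f(x,Du(x)),\qquad u\in W^{1,\infty}(\Om),$$
where $f$ is Borel and $a(x)|\xi|\le f(x,\xi)\le|\xi|$. When $a$ has no zeros, a
theorem of Gelli and Prinari expresses the weak$^*$ lower semicontinuous envelope
of $F$ through its intrinsic distances. We prove that their formula holds for all
such $f$ if and only if $S=\{a=0\}$ is purely $1$-unrectifiable. We then count how
many times relaxation along weak$^*$ convergent sequences must be iterated to reach
the envelope. If $S$ is the union of a countably $1$-rectifiable set and a purely
$1$-unrectifiable set, one countable ordinal suffices for all $f$. For every other
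$S$, each countable ordinal is the exact number of steps required by some positively
$1$-homogeneous $f$, and the $1$-homogeneous Carath\'eodory supremands for which the
formula holds form a non-Borel set. For suitable $a$, this happens while the intrinsic
distances obey any prescribed modulus of continuity $\mu$ with $\mu(r)/r\to\infty$
as $r\to0$.
\end{abstract}

\maketitle

\noindent{\it Mathematics Subject Classification (2020)}: 49J45, 28A75, 46B10, 03E15.

\medskip
\noindent{\it Keywords:} supremal functionals, relaxation, intrinsic distances,
purely unrectifiable sets, weak$^*$ derived sets.

{\small\tableofcontents}

\section{Introduction}

This paper concerns the relaxation of supremal functionals
\begin{equation}\label{F}
F(u)=\supess_{x\in\Om}f(x,Du(x)),\qquad u\in W^{1,\infty}(\Om),
\end{equation}
where $\Om\subset\R^N$, $N\ge2$, is a bounded connected open set with Lipschitz
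boundary and the supremand $f$ is a Borel function. We write $\Gamma_\tau(F)$ for
the lower semicontinuous envelope of $F$ in a topology $\tau$. This will be the uniform
topology $\tau_\infty$, the weak$^*$ topology $w^*$, or the topology $w^*_{seq}$
whose closed sets are the sequentially weak$^*$ closed sets.

When $f$ is only measurable in $x$, the natural tools for describing these envelopes
are the intrinsic distances
$$
d^\la_F(x,y):=\sup\{u(y)-u(x):\ F(u)\le\la\}.
$$
Extending a result of Garroni, Ponsiglione and Prinari \cite{GPP} on $1$-homogeneous
functionals, Gelli and Prinari \cite[Theorem 3.1]{GP} proved that all three envelopes
equal
\begin{equation}\label{RF}
R_F(u):=\inf\big\{\la>\inf F:\ u(y)-u(x)\le d^\la_F(x,y)\ \text{ for all }
x,y\in\overline\Om\big\},
\end{equation}
provided that for every $\la>\inf F$ there are positive constants with
\begin{equation}\label{equiv}
c_1(\la)|x-y|\le d^\la_F(x,y)\le c_2(\la)|x-y|.
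\end{equation}
The upper bound in \eqref{equiv} amounts to coercivity. Without it, and under a mild
condition on a minimizing sequence, they showed that the envelopes are level convex
and that $\Gamma_{w^*}(F)=\Gamma_{w^*_{seq}}(F)$ \cite[Theorem 3.4]{GP}. Prinari and
Zappale \cite{PZ} later computed $\Gamma_{w^*}(F)$ without coercivity when $f$ does not
depend on $x$ and has convex sublevel sets with nonempty interior. On the other hand,
an example of Gori and Maggi \cite[Example 2.2]{GM} shows that the uniform and the
weak$^*$ envelopes of a non-coercive functional may differ.

Two questions remain. How much coercivity does the formula $\Gamma_{w^*}(F)=R_F$ need?
And can the identity $\Gamma_{w^*}(F)=\Gamma_{w^*_{seq}}(F)$ be improved to a
description by approximating sequences? To make the second question precise, set
$F^{(0)}:=F$,
\begin{equation}\label{iter}
F^{(\alpha+1)}(u):=\inf\Big\{\liminf_{n\to\infty}F^{(\alpha)}(u_n):\ u_n\wto u\Big\},
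\end{equation}
and $F^{(\alpha)}:=\inf_{\beta<\alpha}F^{(\beta)}$ at limit ordinals. This is the
usual construction of a sequential envelope (see \cite[Section 1.3]{Bu}). The
\emph{order} $o(F)$ is the least $\alpha$ with $F^{(\alpha)}=F^{(\alpha+1)}$.
For a coercive functional it is at most $1$.

We answer both questions for the class $\Fa$ of Borel supremands satisfying
\begin{equation}\label{class}
a(x)|\xi|\le f(x,\xi)\le|\xi|,
\end{equation}
where $a:\overline\Om\to[0,1]$ is continuous. The answers depend on how the set
$S=\{a=0\}$ meets rectifiable curves, and not on the rate at which $a$ vanishes. Call
$S$ \emph{thin} if it becomes purely $1$-unrectifiable after countably many Lipschitz
curves are removed, and \emph{thick} otherwise. Theorems \ref{A} and \ref{B} give the
following classification.

\medskip
\begin{center}
\begin{tabular}{l|c|l}
the set $S$ & $\Gamma_{w^*}(F)=R_F$ & values of $o(F)$ on $\Fa$\\
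 & on all of $\Fa$ & \\ \hline
purely $1$-unrectifiable & yes & at most $2$\\
any other thin set & no & bounded by a countable ordinal\\
thick & no & all countable ordinals
\end{tabular}
\end{center}
\medskip

The counterexamples are even and positively $1$-homogeneous in $\xi$. They show that
the upper bound in \eqref{equiv} cannot be replaced by any modulus $\mu$ with
$\mu(r)/r\to\infty$ (Corollary \ref{C}). For thick $S$ we also prove that no Borel
condition on $f$, and no condition on the distances alone, characterizes the validity
of the formula (Theorem \ref{D}). In dimension $N\ge3$ every countable order occurs for
supremands that are continuous and locally coercive in $\Om$ (Example \ref{bdry}).

Transfinite iterations of weak$^*$ sequential closures go back to Mazurkiewicz and
Banach. Linear subspaces of arbitrarily large countable order were constructed by
McGehee \cite{Mc} and Sarason \cite{Sa}, and convex sets were treated by Silber
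\cite{Si} and Ostrovskii \cite{Os}. We borrow from this theory the use of countably
branching trees along which larger and larger norms are needed. A sublevel set of
\eqref{F}, however, is defined by a pointwise constraint on a gradient, and the first
two lines of the table show that this limits its order. In our construction the
interaction between different nodes of the tree comes from curves that accumulate on one
another. The compactness argument behind the first line is related to the work of Bate
\cite{Ba} and of Aliaga, Gartland, Petitjean and Proch\'azka \cite{AGPP}; the latter
characterize purely $1$-unrectifiable compact metric spaces by means of locally flat
Lipschitz functions.

Section \ref{prel} collects notation and standard facts, and Section \ref{main} states
the main results. In Section \ref{dist} we attach intrinsic distances to every stage of
\eqref{iter} and study their geodesics. The main results are proved in Section
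\ref{proofs}. Section \ref{further} deals with Borel criteria, and Section
\ref{examples} contains examples.

\section{Notation and preliminary results}\label{prel}

The set $\Om\subset\R^N$, $N\ge2$, is always as above. We put $X:=\overline\Om$,
$W:=W^{1,\infty}(\Om)$ and $\N:=\{1,2,\dots\}$. The geodesic distance of $\Om$ extends
by continuity to a distance $\rho$ on $X$. The space $(X,\rho)$ is compact and geodesic,
and $|x-y|\le\rho(x,y)\le C_\Om|x-y|$.

Each $u\in W$ is a Lipschitz function on $X$, with constant $L(u):=\|Du\|_\infty$ with
respect to $\rho$. Its Euclidean Lipschitz constant satisfies
$L(u)\le\Lip(u)\le C_\Om L(u)$. When needed, $u$ is extended to $\R^N$ with constant
$\Lip(u)$. We have $u_n\wto u$ if and only if $u_n\to u$ uniformly and
$\sup_nL(u_n)<\infty$.

The function $a$, the set $S$ and the class $\Fa$ are as in \eqref{class}. Supremands
are defined on $X\times\R^N$, and the associated functional is denoted by the
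corresponding capital letter.

\subsection{Iterated envelopes}
For $A\subset W$ let $A^{(0)}:=A$, let $A^{(\alpha+1)}$ be the set of weak$^*$ limits of
sequences in $A^{(\alpha)}$, and take unions at limit ordinals. We write
$A^{(\infty)}$ for the union of all these sets. If $E_\la:=\{F\le\la\}$, induction on
$\alpha$ gives
\begin{equation}\label{levels}
F^{(\alpha)}(u)<\la\ \Longrightarrow\ u\in E_\la^{(\alpha)}\ \Longrightarrow\
F^{(\alpha)}(u)\le\la .
\end{equation}
For rational $\la$ and $M\in\N$, the uniform closures of the sets
$\{u\in E_\la^{(\alpha)}:L(u)\le M\}$, $\alpha<\omega_1$, form an increasing family of
closed subsets of the separable space $C(X)$. They are therefore eventually constant,
and so $o(F)$ is countable. Every sequentially weak$^*$ lower semicontinuous minorant of
$F$ lies below all the $F^{(\alpha)}$. Hence $F^{(\alpha)}=\Gamma_{w^*_{seq}}(F)$ exactly
when $\alpha\ge o(F)$.

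We use the following case of \cite[Theorem 3.4]{GP}; see \cite[Remark 3.6]{GP}.

\begin{thm}[Gelli--Prinari]\label{GPthm}
If $f$ is Borel and $0\le f(x,\xi)\le|\xi|$, then
$\Gamma_{w^*}(F)=\Gamma_{w^*_{seq}}(F)$.
\end{thm}

Since $R_F\le F$ and $R_F$ is $\tau_\infty$-lower semicontinuous, for $f\in\Fa$ and
every $\alpha$ we get
\begin{equation}\label{chain}
R_F\le\Gamma_{\tau_\infty}(F)\le\Gamma_{w^*}(F)\le F^{(\alpha)}.
\end{equation}

\subsection{Curves and fragments}
Curves are defined on compact intervals. A Borel set $P\subset\R^N$ is \emph{purely
$1$-unrectifiable} if it meets every Lipschitz curve $\gamma$ in an $\Hu$-null set. By
the area formula, $\gamma'=0$ a.e.\ on $\gamma^{-1}(P)$ in that case.

A \emph{fragment} is a compact subset of an embedded $C^1$ arc having positive $\Hu$
measure. A Lipschitz curve is covered, up to an $\Hu$-null set, by countably many such
arcs \cite[3.2.29]{Fe}. So a Borel set is purely $1$-unrectifiable if and only if it
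contains no fragment.

\begin{lemma}\label{thick}
A compact set is thick if and only if it contains uncountably many pairwise disjoint
fragments.
\end{lemma}

\begin{proof}
If a maximal disjoint family of fragments is countable, what remains contains no
fragment, and the set is thin. Conversely, every fragment in a thin set meets one of
countably many fixed curves of finite length in a set of positive length. Hence
disjoint families of fragments are countable.
\end{proof}

For a Lipschitz curve $\gamma$ in $\R^N$ and $u\in W$, the derivative $(u\circ\gamma)'$
is independent of the extension of $u$ a.e.\ on $\gamma^{-1}(X)$. We recall its
standard properties.

\begin{lemma}\label{curves}
Let $\gamma$ be a Lipschitz curve in $\R^N$.
\begin{enumerate}
\item If $u_n\wto u$, then $(u_n\circ\gamma)'\wto(u\circ\gamma)'$ in
$L^\infty(\gamma^{-1}(X))$.
\item If $U\subset\R^N$ is open, $K\subset\R^N$ is compact and $Du\in\co K$ a.e.\ in
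$U\cap\Om$, then $(u\circ\gamma)'\le\max_{\xi\in K}\xi\cdot\gamma'$ a.e.\ on
$\gamma^{-1}(U\cap X)$.
\item Let $\Sigma\subset X$ be a compact subset of a finite union of Lipschitz curves,
with a Borel unit tangent field $e$. The tangential derivative $u\mapsto\partial_eu$ is
sequentially weak$^*$ continuous from $W$ to $L^\infty(\Sigma,\Hu)$, and
$(u\circ\gamma)'=(\gamma'\cdot e(\gamma))\,\partial_eu(\gamma)$ a.e.\ on
$\gamma^{-1}(\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The McShane extensions with a common Lipschitz constant converge uniformly.

(2) Let $x_0\in U\cap X$. There are a vector $\nu$ and $c>0$ such that
$B(x+t\nu,ct)\subset U\cap\Om$ for $x\in X$ near $x_0$ and small $t>0$. Mollify
$u(\cdot+t\nu)$ at scale $ct$. The resulting functions are smooth and equi-Lipschitz,
converge uniformly to $u$, and have gradient in $\co K$ at those points $x$. The
inequality holds for them and passes to the weak$^*$ limit.

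(3) Cover $\Hu$-almost all of $\Sigma$ by countably many $C^1$ arcs and apply (1) to
each of them. At a.e.\ point of $\gamma^{-1}(\Sigma)$, either $\gamma'=0$, or $\gamma'$
is parallel to $e(\gamma)$ and $u$ is differentiable at $\gamma$ in that direction.
\end{proof}

\subsection{Trees}
A \emph{tree} is a set of finite sequences in $\N$, called nodes, which is closed under
taking initial segments. The children of $s$ are its one-term extensions $sj$ in the
tree. A node on an infinite branch has rank $\infty$, which exceeds every ordinal. The
other nodes have rank $\rk(s):=\sup_j(\rk(sj)+1)$, with $\sup\emptyset=0$. A tree is
\emph{well founded} if it has no infinite branch. Every countable ordinal is the rank of
the root of some tree. We need two classical results
\cite[Theorems 31.1 and 27.1]{Ke}.

\begin{thm}\label{DST}
{\rm(1)} If $\prec$ is an analytic relation on a Polish space with no infinite
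descending sequence, there are a countable ordinal $\kappa$ and a map $\varrho$ with
values in the ordinals below $\kappa$ such that $c'\prec c$ implies
$\varrho(c')<\varrho(c)$.

{\rm(2)} In the space of nonempty trees, with the product topology, the well founded
trees do not form an analytic set.
\end{thm}

\section{Main results}\label{main}

In all statements $\Om\subset\R^N$, $N\ge2$, is a bounded connected open set with
Lipschitz boundary. The first theorem identifies the sets on which coercivity may be
lost without harm.

\begin{thm}\label{A}
Let $a:X\to[0,1]$ be continuous and $S=\{a=0\}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $S$ is purely $1$-unrectifiable;
\item[(ii)] $\Gamma_{\tau_\infty}(F)=\Gamma_{w^*}(F)=R_F$ for every $f\in\Fa$;
\item[(iii)] $\Gamma_{\tau_\infty}(F)=\Gamma_{w^*}(F)$ for every $f\in\Fa$ which is
continuous on $X\times\R^N$, and even and positively $1$-homogeneous in $\xi$.
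\end{enumerate}
If they hold, then $o(F)\le2$ for every $f\in\Fa$.
\end{thm}

The second theorem determines when the order can be bounded at all.

\begin{thm}\label{B}
Let $a:X\to[0,1]$ be continuous and $S=\{a=0\}$.
\begin{enumerate}
\item If $S$ is thin, then $\sup\{o(F):f\in\Fa\}$ is a countable ordinal. It is at most
$3$ if $S$ is contained in finitely many Lipschitz curves.
\item If $S$ is thick, then for every countable ordinal $\alpha$ there is $f\in\Fa$ with
$o(F)=\alpha$. It can be chosen even, positively $1$-homogeneous and $2$-Lipschitz in
$\xi$, and continuous on $(X\setminus S)\times\R^N$. Moreover, $\Gamma_{w^*}(F)=G$ for a
continuous supremand $g$ which is convex in $\xi$ and does not depend on $\alpha$.
\end{enumerate}
\end{thm}

Thus the order can be arbitrarily large even when the envelope is an ordinary convex
supremal functional. An arbitrarily small departure from \eqref{equiv} is enough for
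this.

\begin{cor}\label{C}
Let $\mu:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\mu(r)/r\to\infty$ as
$r\to0$. There are $C>0$ and a continuous $a:X\to[0,1]$ such that $S$ is thick,
$1/a\in L^p(\Om)$ for all $p<\infty$, and
\begin{equation}\label{modulus}
\la|x-y|\le d^\la_F(x,y)\le C\la\,\mu(|x-y|)
\end{equation}
for all $f\in\Fa$, $\la>0$ and $x\ne y$. In particular, among the positively
$1$-homogeneous functionals satisfying \eqref{modulus}, some have
$\Gamma_{w^*}(F)\ne R_F$, and every countable order occurs.
\end{cor}

\begin{rem}
The bound $2$ in Theorem \ref{A} is attained whenever $S\ne\emptyset$ (Example
\ref{two}). We do not determine the exact value of the supremum in Theorem \ref{B}(1)
for the other thin sets.
\end{rem}

\section{Intrinsic distances of the iterated envelopes}\label{dist}

In this section $f\in\Fa$, $E:=\{F\le1\}$ and $d_F:=d^1_F$. It suffices to treat this
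one level, because $f(x,\la\xi)/\la$ belongs to $\Fa$ and has unit sublevel set
$E_\la/\la$.

\begin{defn}
A set $A\subset W$ is a \emph{local lattice} if
\begin{enumerate}
\item it contains every $u$ with $L(u)\le1$;
\item it is stable under $\vee$, $\wedge$ and addition of constants;
\item it contains every function which agrees near each point of $X$ with some element
of $A$.
\end{enumerate}
We then set $d_A(x,y):=\sup\{v(y)-v(x):v\in A\}$, so that $d_A\ge\rho$.
\end{defn}

The set $E$ is a local lattice, since $Du=Dv$ a.e.\ on $\{u=v\}$. The next proof adapts
the max--min construction of \cite[Lemma 3.4]{GPP} and \cite[Proposition 4.1]{GP}.

\begin{prop}\label{lattice}
Let $A$ be a local lattice, $u\in W$ and $r>0$. If $u(y)-u(x)\le d_A(x,y)$ whenever
$\rho(x,y)\le r$, then $u$ is a uniform limit of elements of $A$.
\end{prop}

\begin{proof}
Fix $0<\theta<1$ and $0<\ep<(1-\theta)r/4$. For $\rho(x,y)\le r$ we have
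$$d_A(x,y)\ge\theta(u(y)-u(x))+(1-\theta)\rho(x,y).$$
So some $v\in A$ with $v(x)=\theta u(x)$ satisfies
$v>\theta u+(1-\theta)\rho(x,\cdot)-\ep$ near $y$. Taking the maximum of finitely many
of these functions, we find $v_x\in A$ with
$$
v_x(x)=\theta u(x),\qquad v_x>\theta u+(1-\theta)\rho(x,\cdot)-\ep
\quad\text{on }\{\rho(x,\cdot)\le r\}.
$$
Choose finitely many $x_i$ such that the open sets
$\{\rho(x_i,\cdot)<r/2,\ v_{x_i}<\theta u+\ep\}$ cover $X$, and put
$$v(y):=\min\{v_{x_i}(y):\ \rho(x_i,y)\le r\}.$$
Then $|v-\theta u|<\ep$. If $r/2\le\rho(x_i,y)\le r$, then
$v_{x_i}(y)>\theta u(y)+\ep$, so $i$ does not attain the minimum. Therefore, on
$\{\rho(y_0,\cdot)<r/4\}$, the function $v$ is the minimum of those $v_{x_i}$ for which
$\rho(x_i,y_0)\le3r/4$. Hence $v\in A$, and we let $\theta\to1$.
\end{proof}

With $A=E$ this gives
\begin{equation}\label{unif}
\Gamma_{\tau_\infty}(F)=R_F\qquad\text{for all }f\in\Fa .
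\end{equation}

If $A$ is a local lattice and $M\ge1$, then $A_M:=\{v\in A:L(v)\le M\}$ is a local
lattice. So is its uniform closure $\overline{A_M}$, by Proposition \ref{lattice} and
the Lebesgue number lemma. By compactness of $X$, an increasing union of local lattices
is a local lattice. As $A^{(1)}=\bigcup_M\overline{A_M}$, every $E^{(\alpha)}$ is a
local lattice. For $M\ge1$ we define
$$
\delta^\alpha_M(x,y):=\sup\{v(y)-v(x):\ v\in E^{(\alpha)},\ L(v)\le M\}.
$$
These are non-symmetric distances, nondecreasing in $\alpha$ and $M$, with
$\rho\le\delta^\alpha_M\le M\rho$. By Proposition \ref{lattice},
\begin{equation}\label{member}
u(y)-u(x)\le\delta^\alpha_M(x,y)\ \text{ for all }x,y\in X
\quad\Longrightarrow\quad u\in E^{(\alpha+1)}.
\end{equation}

A curve $\gamma$ in $X$ is \emph{$d$-subunit} if $d(\gamma(s),\gamma(t))\le t-s$ for all
$s\le t$. A \emph{$d$-geodesic} from $p$ to $q$ is a $d$-subunit curve from $p$ to $q$
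defined on $[0,d(p,q)]$. By the triangle inequality it satisfies
$d(\gamma(s),\gamma(t))=t-s$, so it is injective.

\begin{lemma}\label{geod}
Any two points of $X$ are joined by a $\delta^\alpha_M$-geodesic.
\end{lemma}

\begin{proof}
Write $d=\delta^\alpha_M$ and fix $p,q\in X$ and $r>0$. Let $w(y)$ be the infimum of
$\sum_id(x_{i-1},x_i)$ over finite sequences from $p$ to $y$ with
$\rho(x_{i-1},x_i)\le r$. Then $w(p)=0$, and $w(y)-w(x)\le d(x,y)$ for $\rho(x,y)\le r$.
Proposition \ref{lattice} gives $w(q)\le d(p,q)$.

Take such a sequence from $p$ to $q$ with sum at most $d(p,q)+r$. Travel from $x_{i-1}$
to $x_i$ along a $\rho$-geodesic in time $d(x_{i-1},x_i)$. This yields a $1$-Lipschitz
curve $\gamma_r$ with $d(\gamma_r(s),\gamma_r(t))\le t-s+2Mr$ for $s\le t$. Let $r\to0$
and apply the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{lemma}\label{local}
Let $\gamma$ be $\delta^\alpha_M$-subunit.
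\begin{enumerate}
\item Let $U\subset\R^N$ be open, and let $v\in W$ satisfy $f(x,Dv)\le1$ and
$|Dv|\le M$ a.e.\ in $U\cap\Om$. Then $(v\circ\gamma)'\le1$ at every point of
$\gamma^{-1}(U)$ where the derivative exists.
\item If $u\in W$ and $u(y)-u(x)\le d_F(x,y)$ for all $x,y$, then
$(u\circ\gamma)'\le1$ a.e.\ on $\{a\circ\gamma>1/M\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p\in U\cap X$, and let $q\in X$ satisfy
$r:=(M+1)\rho(p,q)<\dist(p,\R^N\setminus U)$. Lemma \ref{curves}(2), applied along a
$\rho$-geodesic, gives $v(q)-v(p)\le M\rho(p,q)=r-\rho(p,q)$. The function
$$\tilde v:=\big((v-v(p))\wedge(r-\rho(p,\cdot))\big)\vee0$$
vanishes outside $U$, so $\tilde v\in E$ and $L(\tilde v)\le M$. Moreover
$\tilde v(p)=0$ and $\tilde v(q)\ge v(q)-v(p)$. Thus $v(q)-v(p)\le\delta^0_M(p,q)$, which
proves (1).

For (2), choose $U$ with $U\cap X=\{a>1/M\}$. The last inequality then applies to every
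$v\in E$. It gives $d_F(p,q)\le\delta^0_M(p,q)$ for $p\in U\cap X$ and $q$ near $p$.
\end{proof}

The following criterion will be used in the counterexamples.

\begin{lemma}\label{onestep}
Let $u\in W$. Suppose that every point of $X$ has an open neighbourhood $U$ with one of
these properties:
\begin{enumerate}
\item[(a)] $f(x,Du)\le1$ a.e.\ in $U\cap\Om$;
\item[(b)] for some compact set $K$, we have $f\le1$ on $(U\cap\Om)\times K$ and
$Du\in\co K$ a.e.\ in $U\cap\Om$.
\end{enumerate}
Then $u\in E^{(1)}$.
\end{lemma}

\begin{proof}
Take a finite subcover, and choose $M\ge1\vee L(u)$ so that the corresponding sets $K$
lie in $\{|\xi|\le M\}$. Let $\gamma$ be a $\delta^0_M$-geodesic from $p$ to $q$. In case
(a), Lemma \ref{local}(1) gives $(u\circ\gamma)'\le1$ a.e.\ on $\gamma^{-1}(U)$. In case
(b), the same lemma applied to linear functions gives
$\max_{\xi\in K}\xi\cdot\gamma'\le1$ a.e.\ there, and Lemma \ref{curves}(2) leads to the
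same conclusion. So $u(q)-u(p)\le\delta^0_M(p,q)$, and \eqref{member} applies.
\end{proof}

We now compare the distances of two different stages.

\begin{prop}\label{broken}
Let $\beta<\alpha$, $M,M'\ge1$, $p\ne q$ and $\ell>\delta^\alpha_M(p,q)$. There are an
injective $1$-Lipschitz curve $\gamma:[0,\ell]\to(X,\rho)$ from $p$ to $q$ and a partition
of $[0,\ell]$ into finitely many intervals, each of one of two kinds:
\begin{enumerate}
\item[(I)] $\delta^\beta_{M'}(\gamma(s),\gamma(t))<t-s$ for all $s<t$ in the interval;
\item[(II)] $M\rho(\gamma(s),\gamma(t))<t-s$ for all $s<t$ in the interval.
\end{enumerate}
\end{prop}

\begin{proof}
Let $w(y)$ be the infimum of $\sum_i(\delta^\beta_{M'}\wedge M\rho)(x_{i-1},x_i)$ over all
finite sequences from $p$ to $y$. Then
$w(y)-w(x)\le(\delta^\beta_{M'}\wedge M\rho)(x,y)$. Hence $L(w)\le M$ and, by
\eqref{member}, $w\in E^{(\beta+1)}\subset E^{(\alpha)}$. It follows that
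$w(q)\le\delta^\alpha_M(p,q)<\ell$.

Choose a sequence from $p$ to $q$ with sum less than $\ell$. Join consecutive points by
a geodesic of the distance that attains the minimum. We concatenate these injective arcs
one at a time and erase loops: follow the curve already built until it first meets the
next arc, and continue along that arc. The result is an injective curve from $p$ to $q$,
made of finitely many subarcs of the geodesics, whose total duration is less than
$\ell$. Reparametrize it linearly on $[0,\ell]$.
\end{proof}

\begin{prop}\label{negligible}
Let $u\in E^{(\infty)}$, $M\ge1\vee L(u)$ and $c,\ep>0$. Let
$Z=\Sigma\cup\{a\ge c\}$, where $\Sigma\subset X$ is a compact subset of a finite union
of Lipschitz curves. If $M'$ is large enough, every curve as in Proposition
\ref{broken} satisfies
$$\int_{\gamma^{-1}(Z)}\big((u\circ\gamma)'-1\big)^+\,dt\le\ep .$$
\end{prop}

\begin{proof}
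Let $h_\pm:\Sigma\to[0,\infty]$ be the $\Hu$-essential supremum of the family
$\{\pm\partial_ev:v\in E\}$. By Lemma \ref{curves}(3), the set of $w\in W$ with
$\pm\partial_ew\le h_\pm$ a.e.\ is sequentially weak$^*$ closed. It contains $E$, and
therefore $u$. An essential supremum is attained by a countable subfamily. So, by
dominated convergence, there are $v_1=0,v_2,\dots,v_m\in E$ such that
$$
\psi:=\max_\pm\Big(\pm\partial_eu-\max_i(\pm\partial_ev_i)\Big)^+
\qquad\text{satisfies}\qquad\int_\Sigma\psi\,d\Hu\le\ep .
$$

Let $M'>1/c$ and $M'\ge\max_iL(v_i)$. On intervals of kind (II) we have
$(u\circ\gamma)'\le1$. Consider an interval of kind (I). Since $u$ is a uniform limit of
elements of $E$, Lemma \ref{local}(2) gives $(u\circ\gamma)'\le1$ a.e.\ where
$a\circ\gamma\ge c$. Also $(v_i\circ\gamma)'\le1$ for all $i$. By Lemma \ref{curves}(3),
this implies $(u\circ\gamma)'\le1+|\gamma'|\psi(\gamma)$ a.e.\ where $\gamma\in\Sigma$.
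As $\gamma$ is injective, the area formula gives the result.
\end{proof}

\section{The proofs}\label{proofs}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem \ref{A}: {\rm(i)} implies {\rm(ii)} and $o(F)\le2$]
Let $u\in W$ satisfy $u(y)-u(x)\le d_F(x,y)$ for all $x,y$, and put $M:=1\vee L(u)$. Fix
$p\ne q$ and $\ell>\delta^1_M(p,q)$. Let $\gamma_n:[0,\ell]\to X$ be given by Proposition
\ref{broken} with $\alpha=1$, $\beta=0$ and $M'=n$. By Lemma \ref{local}(2) and the choice
of $M$,
$$(u\circ\gamma_n)'\le1\quad\text{a.e.\ on }\{a\circ\gamma_n>1/n\}.$$

A subsequence converges uniformly to a Lipschitz curve $\gamma$ from $p$ to $q$. The
inequality passes to the limit on every compact interval where $a\circ\gamma>0$. On
$\gamma^{-1}(S)$ we have $\gamma'=0$ a.e., by (i). So $(u\circ\gamma)'\le1$ a.e., and
$u(q)-u(p)\le\ell$. By \eqref{member}, $u\in E^{(2)}$.

Applying this at every level we get $F^{(2)}\le R_F$, and we conclude by
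\eqref{chain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}(1)]
Write $S=P\cup\bigcup_n\Sigma_n$, where $P$ is purely $1$-unrectifiable and each
$\Sigma_n$ is a compact subset of a finite union of Lipschitz curves. Set
$$Z_0:=\emptyset,\qquad Z_n:=\Sigma_1\cup\dots\cup\Sigma_n\cup\{a\ge1/n\}.$$

\smallskip\noindent{\bf Step 1.} {\it A well founded relation that does not depend on
$f$.} A \emph{chain} of level $n\ge0$ and index $k\ge1$ consists of a finite set
$Q\subset\R$, a $1$-Lipschitz map $\gamma:Q\to(X,\rho)$, and a family $\mathcal I$ of
intervals whose endpoints are consecutive points of $Q$, such that
\begin{equation}\label{chaindef}
\dist_\rho(\gamma(s),Z_n)>t-s\ \text{ for all }[s,t]\in\mathcal I,
\qquad\sum_{[s,t]\in\mathcal I}\rho(\gamma(s),\gamma(t))\ge\frac1k .
\end{equation}
We write $\tilde c\prec c$ if the chain $\tilde c=(\tilde Q,\tilde\gamma,\tilde{\mathcal I})$
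has level $n+1$ and index $k$, and
$$
Q\subset\tilde Q\subset[\min Q,\max Q],\qquad\tilde\gamma|_Q=\gamma,\qquad
\textstyle\bigcup\tilde{\mathcal I}\subset\bigcup\mathcal I .
$$
The chains form a Borel subset of a countable disjoint union of Euclidean spaces, and
$\prec$ is a Borel relation.

Suppose that there is an infinite descending sequence. The union of its maps extends, by
continuity and then by geodesics, to a $1$-Lipschitz curve $\gamma$ in $(X,\rho)$. Let
$J_n$ be the union of the intervals of the chain of level $n$. These sets decrease. By
\eqref{chaindef}, $\gamma(J_n)\cap Z_n=\emptyset$ and
$\int_{J_n}|\gamma'|\ge1/(kC_\Om)$. For $J=\bigcap_nJ_n$ we obtain $\gamma(J)\subset P$
and $\int_J|\gamma'|>0$, which is impossible. So Theorem \ref{DST}(1) provides a
countable ordinal $\kappa$ and a map $\varrho$.

\smallskip\noindent{\bf Step 2.} {\it Refinement.} Fix $f\in\Fa$ and
$u\in E^{(\infty)}$, and put $L:=1\vee L(u)$. Call a chain \emph{$\alpha$-good} if, for
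some $M\ge L$,
\begin{equation}\label{good}
\begin{gathered}
\delta^\alpha_M(\gamma(s),\gamma(t))<t-s\quad\text{for all }[s,t]\in\mathcal I,\\
\sum_{[s,t]\in\mathcal I}\big(u(\gamma(t))-u(\gamma(s))-(t-s)\big)>\frac Lk .
\end{gathered}
\end{equation}
We claim that if $c$ is $\alpha$-good and $\beta<\alpha$, then some $\tilde c\prec c$ is
$\beta$-good.

Discard the intervals with $\gamma(s)=\gamma(t)$; this increases the sum in
\eqref{good}. Let $m$ be the number of remaining intervals. Choose $\ep>0$ so that the
sum exceeds $L/k+m\ep$, and take $M'\ge L$ from Proposition \ref{negligible} for
$Z=Z_{n+1}$. Extend $\gamma$ to each remaining interval by Proposition \ref{broken}. The
extension is still $1$-Lipschitz.

Let $O$ be the union of the interiors of the intervals of kind (I), with
$\gamma^{-1}(Z_{n+1})$ removed. This set is open. The function $h:=(u\circ\gamma)'-1$ is
nonpositive on intervals of kind (II), and its integral over the remaining intervals of
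$\mathcal I$ is the sum in \eqref{good}. Proposition \ref{negligible} therefore gives
\begin{equation}\label{gain}
\int_Oh\,dt>\frac Lk .
\end{equation}
Choose finitely many disjoint compact intervals in $O$ over whose union the integral
of $h$ still exceeds $L/k$. Their images have positive distance from $Z_{n+1}$. Divide
them into intervals shorter than this distance, call the resulting family
$\tilde{\mathcal I}$, and add its endpoints to $Q$. Then \eqref{good} holds with $\beta$
and $M'$. Since $u$ is $L$-Lipschitz, \eqref{chaindef} holds at level $n+1$. This proves
the claim.

\smallskip\noindent{\bf Step 3.} {\it Conclusion.} By Step 2 and induction,
$\varrho(c)\ge\alpha$ for every $\alpha$-good chain $c$. So no chain is $\kappa$-good.
Suppose that $\delta^\kappa_L(p,q)<t<u(q)-u(p)$ for some $p,q,t$. Then $Q=\{0,t\}$,
$\gamma(0)=p$, $\gamma(t)=q$ and $\mathcal I=\{[0,t]\}$ define a $\kappa$-good chain of
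level $0$ and large index, a contradiction. By \eqref{member}, $u\in E^{(\kappa+1)}$. This
applies to every level of every $f\in\Fa$, so $o(F)\le\kappa+1$ by \eqref{levels}.

If $S$ lies in finitely many Lipschitz curves, take $\Sigma_1=S$. For a chain of level
$1$, the closed $\rho$-balls with centre $\gamma(s)$ and radius $t-s$, for
$[s,t]\in\mathcal I$, miss $S$. They are therefore contained in some $Z_j$. If the chain
were $1$-good, Step 2 with $Z_j$ in place of $Z_{n+1}$ would give \eqref{gain} with
$O=\emptyset$. So no chain of level $1$ is $1$-good, and no chain of level $0$ is
$2$-good. As before, $E^{(\infty)}=E^{(3)}$ and $o(F)\le3$.
\end{proof}

\subsection{One fragment}\label{onefrag}

The \emph{$\ep$-core} of a closed ball $B=\overline B(z_B,r_B)$ is the open ball
$B(z_B,(1-\ep)r_B)$. Both of our constructions rest on the following three observations.

\begin{lemma}\label{cover}
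Let $\Sigma$ be a fragment, $0<\ep<1/2$ and $r>0$. There are finitely many pairwise
disjoint closed balls, centred on $\Sigma$ and of radius less than $r$, whose $\ep$-cores
cover a compact set $\Sigma'\subset\Sigma$ with
$\Hu(\Sigma\setminus\Sigma')\le2\ep\Hu(\Sigma)$.
\end{lemma}

\begin{proof}
At $\Hu$-a.e.\ $z\in\Sigma$ we have $\Hu(\Sigma\cap B(z,t))/2t\to1$ as $t\to0$. Hence
the core of every small closed ball $B$ centred at $z$ contains at least a fraction
$1-\frac32\ep$ of $\Hu(\Sigma\cap B)$. By the Vitali covering theorem, countably many
disjoint balls of this kind cover almost all of $\Sigma$. Keep finitely many of them and
use inner regularity.
\end{proof}

\begin{lemma}\label{flat}
Let $u\in W$. Consider a countable family of pairwise disjoint closed balls $B$ of
radius at most $r$, and numbers $\ep_B\in[\ep,1)$ with $\ep>0$. There is $v\in W$, equal
to $u$ outside the balls and constant on the $\ep_B$-core of each $B$, such that
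$$
\|v-u\|_\infty\le r\Lip(u),\qquad\Lip(v)\le\frac{\Lip(u)}\ep,\qquad
|Dv|\le\frac{\Lip(u)}{\ep_B}\ \text{ a.e.\ in }B\cap\Om.
$$
\end{lemma}

\begin{proof}
Take $v=u\circ\Psi$, where $\Psi$ is the identity outside the balls and
$$
\Psi(z_B+t\nu):=z_B+\ep_B^{-1}\big(t-(1-\ep_B)r_B\big)^+\nu
\qquad(|\nu|=1,\ 0\le t\le r_B).
$$
The map $\Psi$ is $\ep_B^{-1}$-Lipschitz on $B$. It is $\ep^{-1}$-Lipschitz on $\R^N$ for a
finite family, and hence, by passing to a pointwise limit, for a countable one.
\end{proof}

We call $v$ the \emph{flattening} of $u$ on the given balls. Finally, for $|e|\le1$,
$\eta>0$ and $R\ge0$, put
$$K(e,\eta,R):=\{\xi:\ |\xi|=R,\ |\xi\cdot e|\le\eta R\}.$$
Since $N\ge2$, through every point there is a line orthogonal to $e$. Following it to
the sphere in both directions, we see that
\begin{equation}\label{hull}
\co K(e,\eta,R)=\{\xi:\ |\xi|\le R,\ |\xi\cdot e|\le\eta R\}.
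\end{equation}

\begin{proof}[End of the proof of Theorem \ref{A}]
Clearly (ii) implies (iii). We show that (iii) fails if $S$ contains a fragment
$\Sigma_0$.

\smallskip\noindent{\bf Step 1.} Let $\ep_n:=2^{-n-2}$. Apply Lemma \ref{cover} to
$\Sigma_0$ with $\ep=\ep_n$, and with $r\le\ep_n$ so small that $a\le\ep_n^4$ at the
points of $X$ in the resulting family of balls $\B_n$. The intersection $\Sigma$ of the
sets $\Sigma'$ so obtained is a fragment, because $\sum_n2\ep_n<1$. Let $e:X\to\R^N$ be
continuous, with $|e|\le1$, and equal on $\Sigma$ to a unit tangent field of the arc.
Define
\begin{equation}\label{ffrag}
\begin{gathered}
\eta(x):=\sqrt{a(x)}\vee\big(1\wedge\dist(x,\Sigma)\big),\\
f(x,\xi):=\big(a(x)|\xi|\big)\vee\big(|\xi\cdot e(x)|-\eta(x)|\xi|\big).
\end{gathered}
\end{equation}
This supremand is of the type considered in (iii).

\smallskip\noindent{\bf Step 2.} We claim that
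\begin{equation}\label{cheap}
\|\sqrt a\,Du\|_\infty<1\quad\Longrightarrow\quad\Gamma_{\tau_\infty}(F)(u)\le1 .
\end{equation}
Fix $\theta$ with $\|\sqrt a\,Du\|_\infty<\theta<1$. Let $u_n$ be the flattening of $u$
on $\B_n$, with parameter $\ep_n$. Then $u_n\to u$ uniformly, and
$\sqrt a\,|Du_n|\le\ep_n\Lip(u)$ on the balls. So $\|\sqrt a\,Du_n\|_\infty<\theta$ for
large $n$.

Near $\Sigma$ the function $u_n$ is locally constant, so condition (a) of Lemma
\ref{onestep} holds there. If $x_0\in X\setminus\Sigma$, then $0<\eta(x_0)\le1$. With the
convention $\theta/0=\infty$, set
$$
R:=\frac1{\eta(x_0)}\Big(L(u_n)\wedge\frac\theta{\sqrt{a(x_0)}}\Big),\qquad
K:=K(e(x_0),\eta(x_0),R).
$$
Near $x_0$ we have $|Du_n|\le\eta(x_0)R$, so $Du_n\in\co K$ by \eqref{hull}. On $K$ we
have $f(x_0,\cdot)=a(x_0)R\le\theta$, and condition (b) follows from the continuity of
$f$. Hence $u_n\in E^{(1)}$, which proves \eqref{cheap}.

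\smallskip\noindent{\bf Step 3.} Let $v\in W$ and $\ep>0$. Each $x_0\in\Sigma$ has a
neighbourhood where $\eta\le\ep$ and $|e-e(x_0)|\le\ep$. There
$|Dv\cdot e(x_0)|\le F(v)+2\ep L(v)$ a.e., so Lemma \ref{curves}(2) gives
$|\partial_ev|\le F(v)+3\ep L(v)$ a.e.\ on the corresponding part of $\Sigma$. Thus
$\|\partial_ev\|_{L^\infty(\Sigma)}\le F(v)$. The left-hand side is sequentially
weak$^*$ lower semicontinuous. By Theorem \ref{GPthm}, it is therefore at most
$\Gamma_{w^*}(F)(v)$.

Now take $x_0$ in the support of the restriction of $\Hu$ to $\Sigma$, and let
$u(x):=2(r-|x-x_0|)^+$. As the arc is $C^1$, we have
$\|\partial_eu\|_{L^\infty(\Sigma)}=2$. So $\Gamma_{w^*}(F)(u)\ge2$. Since $a(x_0)=0$,
\eqref{cheap} gives $\Gamma_{\tau_\infty}(F)(u)\le1$ for small $r$.
\end{proof}

\subsection{Uncountably many fragments}\label{many}

In this subsection $S$ is thick. We first build a tree of fragments in $S$, and then a
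family of supremands.

Let $\T$ be the tree of finite sequences in which every entry, except possibly the last,
is even. A node with an odd last entry is a \emph{leaf}. The other nodes, including the
root $\emptyset$, are \emph{inner}. We write $s^-$ for the parent of $s$, and set
$$\ep_s:=2^{-4-s_1-\dots-s_m}\qquad\text{for }s=(s_1,\dots,s_m).$$
These numbers decrease along the tree, and only finitely many of them exceed a given
positive number.

By Lemma \ref{thick}, $S$ contains uncountably many pairwise disjoint fragments. After
shrinking them and passing to an uncountable subfamily, we can write each as
$\gamma(C)$. Here $\gamma$ is an injective unit speed $C^1$ curve on a common interval
$I$, and $C\subset I$ is compact with $|C|>0$. The distance
$\|\gamma-\tilde\gamma\|_\infty+|C\triangle\tilde C|$ makes these pairs into an
uncountable separable metric space. Its condensation points form a nonempty family
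$\mathcal P$ without isolated points.

\begin{lemma}\label{tree}
One can choose, for each $s\in\T$, a pair $(\gamma_s,C_s)\in\mathcal P$ and a compact set
$D_s\subset C_s$ of positive measure, and for each $s\ne\emptyset$ a finite family $\B_s$
of closed balls centred on $\gamma_s(C_s)$, with the following properties. Let
$V_\emptyset:=\R^N$, and for $s\ne\emptyset$ let $V_s$ be the union of the
$\ep_{s^-}$-cores of the balls of $\B_s$.
\begin{enumerate}
\item[(T1)] $\gamma_s(D_s)\subset V_s$. If $s$ is inner, the balls of all the families
$\B_{sj}$, $j\in\N$, are pairwise disjoint and contained in $V_s$.
\item[(T2)] If $s$ is inner, then $\gamma_{sj}\to\gamma_s$ uniformly as $j\to\infty$,
$D_{sj}\subset D_s$, and $|D_s\setminus D_{sj}|\le3\ep_s|D_s|$.
\item[(T3)] If $B\in\B_s$, then $r_B\le\ep_s$ and $a\le\ep_s^3$ on $B\cap X$. Moreover,
$|\gamma_s'-e_B|\le\ep_s$ on the smallest interval containing $\gamma_s^{-1}(B)$, where
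$e_B$ is the velocity of $\gamma_s$ at $z_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose any pair for the root, with $D_\emptyset=C_\emptyset$. Suppose that the inner
node $s$ has been treated. Choose distinct pairs $(\gamma_{sj},C_{sj})\ne(\gamma_s,C_s)$
in $\mathcal P$ converging to $(\gamma_s,C_s)$. Take them so close to it that
$$
\Sigma_j:=\gamma_{sj}(C_{sj}\cap D_s)\subset V_s,\qquad
|D_s\setminus C_{sj}|\le\ep_s|D_s|.
$$
The fragments $\Sigma_j$ are pairwise disjoint, miss $\gamma_s(C_s)$, and accumulate only
on that set. So each of them has positive distance from the union of the others. Apply
Lemma \ref{cover} to $\Sigma_j$ with $\ep=\ep_s$ and with $r$ less than half of this
distance. Take $r$ also so small that the balls lie in $V_s$ and satisfy (T3) for the node
$sj$. This defines $\B_{sj}$, and we put $D_{sj}:=\gamma_{sj}^{-1}(\Sigma_j')$.
\end{proof}

From now on, the core of $B\in\B_s$ means its $\ep_{s^-}$-core. By (T1), balls belonging
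to incomparable nodes are disjoint.

For each leaf $s$ and each $B\in\B_s$, choose continuous functions
$\chi_B,\tilde\chi_B:\R^N\to[0,1]$ with compact support in the core of $B$. We require
$\chi_B=1$ near $\gamma_s(D_s)\cap B$ and $\tilde\chi_B=1$ near $\supp\chi_B$. Let
$w=(w_s)$ be any family of weights in $[0,1]$ indexed by the leaves. For $x\in B\cap X$,
with $B\in\B_s$ and $s$ a leaf, define
\begin{equation}\label{fw}
\begin{aligned}
g(x,\xi)&:=a(x)\Big(|\xi|\vee\frac{\tilde\chi_B(x)|\xi\cdot e_B|}{\ep_s}\Big),\\
f_w(x,\xi)&:=g(x,\xi)\vee\Big(w_s\chi_B(x)\big(|\xi\cdot e_B|-\ep_s|\xi|\big)\Big).
\end{aligned}
\end{equation}
At all other points let $g=f_w=a(x)|\xi|$. If a ball of a leaf $s$ meets a ball of
$\B_t$, then $s$ extends $t$. So (T3) gives
\begin{equation}\label{small}
g(x,\xi)\le\ep_t^2|\xi|\qquad\text{on the balls of }\B_t,\text{ for every }
t\ne\emptyset .
\end{equation}

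It follows that $g,f_w\in\Fa$, and that $g$ is continuous, being a locally uniform limit
of continuous functions. Both supremands are even, positively $1$-homogeneous and
$2$-Lipschitz in $\xi$, and $g$ is convex in $\xi$. For $c>0$ only finitely many balls
meet $\{a\ge c\}$, so $f_w$ is continuous on $(X\setminus S)\times\R^N$.

The functional $G$ is $\tau_\infty$-lower semicontinuous. Indeed, if $u_n\to u$ uniformly
and $G(u_n)\le\la$, then $Du_n\wto Du$ on each open set $\Om\cap\{a>c\}$. The convex
constraint $g(x,\cdot)\le\la$ passes to the limit there, and $g=0$ on $S\times\R^N$. Hence
\begin{equation}\label{Gbelow}
G\le\Gamma_{\tau_\infty}(F_w)\le F_w^{(\alpha)}\qquad\text{for all }\alpha .
\end{equation}

We now bound $F_w^{(\alpha)}$ from above. Let $E:=\{F_w\le1\}$. For $u\in W$, let
$\Nn(u)$ be the tree of initial segments of those leaves $s$ for which $f_w(x,Du)>1$ on a
subset of $V_s\cap\Om$ of positive measure.

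\begin{prop}\label{above}
Let $G(u)<1$.
\begin{enumerate}
\item If $\Nn(u)$ is well founded and has only finitely many nodes of rank at least
$\alpha$, then $u\in E^{(\alpha+1)}$.
\item In every case, $u$ is a uniform limit of elements of $E$.
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Step 1.} We prove (1) for $\alpha=0$, so that $\Nn(u)$ is finite. Let $Y$ be the
union of the sets $\supp\chi_B$, where $B\in\B_s$ and $s$ is a leaf in $\Nn(u)$. This set
is compact, and condition (a) of Lemma \ref{onestep} holds outside it. Let
$x_0\in X\cap\supp\chi_B$ for one of these balls. Fix $\theta$ with $G(u)<\theta<1$, and
put
$$R:=\frac{L(u)}{\ep_s}\wedge\frac\theta{a(x_0)},\qquad K:=K(e_B,\ep_s,R).$$
Near $x_0$ we have $\tilde\chi_B=1$, and hence $|Du|\vee(|Du\cdot e_B|/\ep_s)\le R$. By
\eqref{hull}, this says that $Du\in\co K$. On $K$ we have
$f_w(x_0,\cdot)=a(x_0)R\le\theta$. As $f_w$ is continuous on $(B\cap X)\times\R^N$,
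condition (b) holds at $x_0$. So $u\in E^{(1)}$.

\smallskip\noindent{\bf Step 2.} Let $\mathcal A$ be a set of pairwise incomparable
nodes whose parents lie in a finite set $\Phi$. Put
$\bar\ep:=\max_{t\in\mathcal A}\ep_t$ and assume $\bar\ep\Lip(u)<1$. Let $v$ be the
flattening of $u$ on the balls of $\B_t$, $t\in\mathcal A$, with parameters $\ep_{t^-}$.
We claim that
\begin{equation}\label{pruned}
\begin{gathered}
\|v-u\|_\infty\le\bar\ep\Lip(u),\qquad
\Lip(v)\le\frac{\Lip(u)}{\min_{s\in\Phi}\ep_s},\\
G(v)<1,\qquad\Nn(v)\subset\Nn(u)\setminus\mathcal A .
\end{gathered}
\end{equation}
The first line is Lemma \ref{flat}. On a ball of $\B_t$, \eqref{small} gives
$g(x,Dv)\le\ep_t^2\Lip(u)/\ep_{t^-}\le\bar\ep\Lip(u)$, so $G(v)<1$. If a leaf $s$ extends a
node of $\mathcal A$, then $Dv=0$ on $V_s$. Otherwise $s$ is incomparable with every node
of $\mathcal A$, and $v=u$ on $V_s$. This proves \eqref{pruned}.

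\smallskip\noindent{\bf Step 3.} We prove (1) for $\alpha>0$ by induction. Let $\Phi$
consist of the root and the nodes of $\Nn(u)$ of rank at least $\alpha$. It is a finite
tree of inner nodes. For large $n$, Step 2 applies to
$\mathcal A_n:=\{sj:s\in\Phi,\ j>n\}$. It yields functions $u_n$ with $G(u_n)<1$, and
$u_n\wto u$ because $\Phi$ does not depend on $n$.

Every node of $\Nn(u_n)\setminus\Phi$ extends one of the finitely many nodes
$sj\in\Nn(u)\setminus\Phi$ with $s\in\Phi$ and $j\le n$. Let $\beta_n<\alpha$ be the
largest of their ranks in $\Nn(u)$, or $0$ if there are none. Their proper extensions have
rank less than $\beta_n$, and ranks do not increase on passing to a subtree. So
$\Nn(u_n)$ has only finitely many nodes of rank at least $\beta_n$. By induction
$u_n\in E^{(\beta_n+1)}\subset E^{(\alpha)}$, and therefore $u\in E^{(\alpha+1)}$.

\smallskip\noindent{\bf Step 4.} For (2), let $\Phi_n:=\{s\in\T:\ep_s\ge2^{-n}\}$, and
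apply Step 2 to the set of minimal nodes of $\T\setminus\Phi_n$. We get $u_n\to u$
uniformly, with $G(u_n)<1$ and $\Nn(u_n)\subset\Phi_n$. By Step 1, $u_n\in E^{(1)}$.
\end{proof}

For the lower bound we use the mean slopes
$$\sigma_s(u):=\frac1{|D_s|}\int_{D_s}|(u\circ\gamma_s)'| .$$
They are sequentially weak$^*$ lower semicontinuous by Lemma \ref{curves}(1).

Let $s$ be a leaf with $w_s>0$, and let $B\in\B_s$. Near $\gamma_s(D_s)\cap B$ we have
$|Du\cdot e_B|\le F_w(u)/w_s+\ep_sL(u)$ a.e. By Lemma \ref{curves}(2) and (T3),
\begin{equation}\label{leaf}
\sigma_s(u)\le\frac{F_w(u)}{w_s}+2\ep_s\Lip(u).
\end{equation}

If $s$ is inner, then $(u\circ\gamma_{sj})'\wto(u\circ\gamma_s)'$ in $L^\infty(I)$. By
(T2),
$$\int_{D_s}|(u\circ\gamma_{sj})'|\le|D_s|\big(\sigma_{sj}(u)+3\ep_s\Lip(u)\big).$$
Consequently
\begin{equation}\label{inner}
\sigma_s(u)\le\liminf_{j\to\infty}\sigma_{sj}(u)+3\ep_s\Lip(u).
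\end{equation}

Fix a map $\pi$ from the even positive integers to $\N$ which takes every value
infinitely often. Given a nonempty tree $T$ and $k\in\N$, let $\T_k(T)\subset\T$ be the
tree consisting of
\begin{itemize}
\item the root;
\item the inner nodes $(2k,s_1,\dots,s_m)$, $m\ge0$, with
$(\pi(s_1),\dots,\pi(s_m))\in T$;
\item all the leaves which are children of the latter nodes.
\end{itemize}
Because of the repetitions in $\pi$, a node $s\ne\emptyset$ of $\T_k(T)$ with
$\rk(s)>\beta$ has infinitely many children of rank at least $\beta$. If the root of $T$
has rank $\zeta<\infty$, then the node $(2k)$ has rank $1+\zeta$. So the rank of $(2k)$ can
be any countable ordinal $\alpha\ge1$. It equals $\infty$ exactly when $T$ is not well
founded.

\begin{prop}\label{below}
Suppose that $w_s=1/k$ for all leaves $s$ of $\T_k(T)$. If $s\ne\emptyset$ has rank at
least $\alpha$ in $\T_k(T)$, then
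$$\sigma_s(u)\le kF_w^{(\alpha)}(u)+3\ep_s\Lip(u)\qquad\text{for all }u\in W.$$
\end{prop}

\begin{proof}
We use induction on $\alpha$. Let $\alpha=0$. For a leaf the claim follows from
\eqref{leaf}. For an inner node, apply \eqref{leaf} to its children $sj$ with $j$ odd,
and use \eqref{inner} and $\ep_{sj}\to0$. At a limit ordinal, take the infimum of the
previous inequalities.

Suppose that $\rk(s)\ge\alpha+1$. Let $u_n\wto u$ and $\Lambda:=\sup_n\Lip(u_n)$.
Infinitely many children $sj$ have rank at least $\alpha$, and for each of them
$$
\sigma_{sj}(u)\le\liminf_{n\to\infty}\sigma_{sj}(u_n)\le
k\liminf_{n\to\infty}F_w^{(\alpha)}(u_n)+3\ep_{sj}\Lambda .
$$
The term containing $\Lambda$ tends to $0$ as $j\to\infty$. So \eqref{inner} gives
$$\sigma_s(u)\le k\liminf_{n\to\infty}F_w^{(\alpha)}(u_n)+3\ep_s\Lip(u).$$
It remains to take the infimum over the sequences $(u_n)$.
\end{proof}

We test these inequalities on the functions
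$$\varphi_t(x):=\sum_{B\in\B_t}(r_B-|x-z_B|)^+,\qquad t\ne\emptyset .$$
We have $\Lip(\varphi_t)\le1$, and $G(\varphi_t)\le\ep_t^2$ by \eqref{small}. Let
$z_B=\gamma_t(\vartheta_B)$ and $\gamma_t(\vartheta)\in B\setminus\{z_B\}$. The vector
$(\gamma_t(\vartheta)-z_B)/(\vartheta-\vartheta_B)$ is an average of $\gamma_t'$. It has
norm at most $1$, and by (T3) its scalar product with $\gamma_t'(\vartheta)$ is at least
$1-2\ep_t$. Hence $\sigma_t(\varphi_t)\ge1-2\ep_t$. Under the assumption of Proposition
\ref{below}, we conclude that
\begin{equation}\label{gap}
F_w^{(\alpha)}(\varphi_{(2k)})\ge\frac1{2k}>G(\varphi_{(2k)})
\qquad\text{whenever }\alpha\le\rk((2k)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{B}(2)]
Weights that are not specified below are zero. If $G(u)<1$, a leaf $s$ with
$w_sL(u)\le1$ does not belong to $\Nn(u)$. By homogeneity and \eqref{Gbelow}, the
inclusion $\{G<1\}\subset E^{(\alpha)}$ implies
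$F_w^{(\alpha)}=G=\Gamma_{w^*}(F_w)$.

\smallskip\noindent{\bf Orders $0$ and $1$.} For $w=0$ we have $F_w=G$, which has order
$0$. Next give weight $1$ to the single leaf $t=(1)$. Proposition \ref{above}(1) gives
$F_w^{(1)}=G$, while \eqref{leaf} gives $F_w(\varphi_t)\ge1-4\ep_t>G(\varphi_t)$. So
$o(F_w)=1$.

\smallskip\noindent{\bf Order $\alpha+1$, with $\alpha\ge1$.} Choose $T$ such that $(2)$
has rank $\alpha$ in $\T_1(T)$, and give weight $1$ to the leaves of $\T_1(T)$. If
$G(u)<1$, then $\Nn(u)\subset\T_1(T)$, and only $\emptyset$ and $(2)$ can have rank at
least $\alpha$. So $F_w^{(\alpha+1)}=G$ by Proposition \ref{above}(1). By \eqref{gap},
$F_w^{(\alpha)}\ne G$.

\smallskip\noindent{\bf Limit order $\alpha$.} Let $1\le\alpha_1<\alpha_2<\cdots$ have
supremum $\alpha$. Choose $T_k$ such that $(2k)$ has rank $\alpha_k$ in $\T_k(T_k)$, and
give weight $1/k$ to the leaves of $\T_k(T_k)$. Let $G(u)<1$, and let $m\in\N$ satisfy
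$m\ge L(u)$. Then $\Nn(u)\subset\bigcup_{k\le m}\T_k(T_k)$, a tree with only finitely many
nodes of rank at least $\alpha_m$. Hence $u\in E^{(\alpha_m+1)}\subset E^{(\alpha)}$, and
$F_w^{(\alpha)}=G$. By \eqref{gap}, $F_w^{(\alpha_k)}\ne G$ for every $k$. Thus
$o(F_w)=\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
Let $S\subset\Om$ be a similar copy of $[0,1]\times C_0\times\{0\}^{N-2}$, where $C_0$ is
the ternary Cantor set. It is thick and Lebesgue null. Choose $1\ge r_1>r_2>\cdots$,
tending to $0$, with $\mu(r)\ge kr$ for $r\le r_k$. Choose decreasing open sets $U_k$ with
$$
S\subset U_k\Subset\Om,\qquad U_k\subset\{\dist(\cdot,S)<1/k\},\qquad
|U_k|^{1/N}\le2^{-k}r_k .
$$
Let $\zeta_k\in C_c(U_k;[0,1])$ equal $1$ on $S$, and define $1/a:=1+\sum_k\zeta_k$. Then
$a$ is continuous and vanishes exactly on $S$. Since $1/a\le k$ outside $U_k$, we have
$1/a\in L^p(\Om)$ for all finite $p$.

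The lower bound in \eqref{modulus} follows from $f\le|\xi|$. For the upper bound it
suffices to estimate $|u(x)-u(y)|$ when $a|Du|\le1$ and $r=|x-y|$ is small. Larger
distances are then handled by subdividing a geodesic. Let $r_{k+1}<r\le r_k$.

If $B(x,2C_\Om r)$ misses $U_1$, then $|u(x)-u(y)|\le C_\Om r\le C_\Om\mu(r)$. Otherwise
$B:=B(x,2r)\subset\Om$, because $r$ is small. We use the potential estimate
\cite[Lemma 7.16]{GT} and the inequality $\int_A|z-z'|^{1-N}dz'\le C|A|^{1/N}$ to obtain
\begin{align*}
|u(x)-u(y)|&\le C\sup_{z\in B}\int_B\frac{|Du(z')|}{|z-z'|^{N-1}}\,dz'
\le C'\Big((k+1)r+\sum_{j>k}|U_j|^{1/N}\Big)\\
&\le C'(k+2)r\le3C'\mu(r).
\end{align*}
The last assertion follows from Theorems \ref{A} and \ref{B}(2), together with
\eqref{chain}.
\end{proof}

\section{Further results}\label{further}

Theorem \ref{A} concerns the class $\Fa$ as a whole. One could still hope to replace
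\eqref{equiv} by an explicit necessary and sufficient condition on an individual
supremand. For thick $S$ this is impossible, in two precise senses.

Let $\mathcal F_h(a)$ be the set of $f\in\Fa$ which are continuous and positively
$1$-homogeneous in $\xi$. After identifying supremands which agree for a.e.\ $x$, it is a
closed subset of the separable Banach space $L^1(\Om;C(\mathbb S^{N-1}))$.

\begin{thm}\label{D}
Let $a:X\to[0,1]$ be continuous, with $S=\{a=0\}$ thick. There is a continuous map
$T\mapsto f_T$ from the space of nonempty trees to $\mathcal F_h(a)$ such that the
distances $d^\la_{F_T}$ do not depend on $T$, and
$$\Gamma_{w^*}(F_T)=R_{F_T}\quad\Longleftrightarrow\quad T\text{ is well founded}.$$
Consequently the set $\{f\in\mathcal F_h(a):\Gamma_{w^*}(F)=R_F\}$ is not analytic, and in
particular not Borel. Moreover, there is $\varphi\in W$ such that
$f\mapsto\Gamma_{w^*}(F)(\varphi)$ is not a Borel function on $\mathcal F_h(a)$.
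\end{thm}

\begin{proof}
Let $f_T:=f_w$, where $w$ equals $1$ on the leaves of $\T_1(T)$ and $0$ on the other
leaves. For each $x$, the function $f_T(x,\cdot)$ depends on the membership in $T$ of at
most one sequence. So $T\mapsto f_T$ is continuous, by dominated convergence.

By Proposition \ref{above}(2) and homogeneity, $\{F_T\le\la\}$ is uniformly dense in
$\{G\le\la\}$ for every $\la>0$. Hence $d^\la_{F_T}=d^\la_G$. Using also \eqref{Gbelow} and
\eqref{unif}, we get $R_{F_T}=\Gamma_{\tau_\infty}(F_T)=G$.

If $T$ is well founded, Proposition \ref{above}(1) gives $\Gamma_{w^*}(F_T)=G$. If it is
not, then \eqref{gap} holds with $k=1$ for every $\alpha$. Taking $\alpha=o(F_T)$ and
$\varphi:=\varphi_{(2)}$, we find
$$\Gamma_{w^*}(F_T)(\varphi)\ge\tfrac12>G(\varphi).$$
Thus the well founded trees form the preimage, under $T\mapsto f_T$, both of
$\{\Gamma_{w^*}(F)=R_F\}$ and of $\{\Gamma_{w^*}(F)(\varphi)<1/2\}$. We conclude by Theorem
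\ref{DST}(2).
\end{proof}

\section{Some examples}\label{examples}

\subsection{Loss of coercivity at the boundary only}

\begin{ex}\label{bdry}
Let $a>0$ in $\Om$ and $a=0$ on $\partial\Om$, with any rate of decay. Then
$S=\partial\Om$ contains a fragment, so the formula $\Gamma_{w^*}(F)=R_F$ fails for some
$f\in\Fa$ in every dimension $N\ge2$.

The possible orders depend on the dimension. If $N=2$, the boundary is a finite union of
Lipschitz curves, and $o(F)\le3$ for every $f\in\Fa$. If $N\ge3$, the boundary contains a
Lipschitz graph over an $(N-1)$-dimensional ball. The curves lying over a family of
parallel segments show that it is thick. Hence every countable ordinal is the order of a
supremand which is continuous on $\Om\times\R^N$ and coercive on every compact subset of
$\Om$.
\end{ex}

\subsection{Two steps are needed}

\begin{ex}\label{two}
Let $S$ be nonempty and purely $1$-unrectifiable, and let $x_0\in S$. Define $f$ by
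\eqref{ffrag}, with $\Sigma=\{x_0\}$ and a constant unit vector $e$. The proof of
\eqref{cheap} applies, each $\B_n$ being one small ball centred at $x_0$.

Let $u$ be $2$-Lipschitz, equal to $2e\cdot(x-x_0)$ on $B(x_0,r)$, and zero outside
$B(x_0,2r)$. For small $r$, \eqref{cheap} and Theorem \ref{A} give $F^{(2)}(u)\le1$. On
the other hand, let $u_n\wto u$ with $L(u_n)\le M$. Then $Du_n\cdot e\le F(u_n)+M\eta$
a.e., and in the limit
$$2\le\liminf_{n\to\infty}F(u_n)+M\eta\qquad\text{a.e.\ in }\Om\cap B(x_0,r).$$
Since $\eta(x_0)=0$, this gives $F^{(1)}(u)\ge2$. So $o(F)=2$.
\end{ex}

\subsection{Large harmless sets and small thick sets}

\begin{ex}
Let $C_1\subset\R$ be a compact null set of Hausdorff dimension $1$. The product $C_1^N$
has dimension $N$. It is purely $1$-unrectifiable, because all its coordinate projections
are null. If $S$ is a similar copy of it, the distance formula holds throughout $\Fa$,
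however fast $a$ vanishes.

Now let $C_2\subset\R$ be a Cantor set of Hausdorff dimension $0$. The set
$[0,1]\times C_2\times\{0\}^{N-2}$ has dimension $1$ and is thick. If $S$ is a similar
copy of it, all countable orders occur in $\Fa$, however slowly $a$ vanishes.
\end{ex}

\begin{thebibliography}{99}

\bibitem{AGPP} R.~J. Aliaga, C. Gartland, C. Petitjean, A. Proch\'azka.
{\sl Purely $1$-unrectifiable metric spaces and locally flat Lipschitz functions.}
Trans. Amer. Math. Soc. {\bf 375} (2022), 3529--3567.

\bibitem{Ba} D. Bate.
{\sl Purely unrectifiable metric spaces and perturbations of Lipschitz functions.}
Acta Math. {\bf 224} (2020), 1--65.

\bibitem{Bu} G. Buttazzo.
{\sl Semicontinuity, Relaxation and Integral Representation in the Calculus of
Variations.} Pitman Research Notes in Mathematics {\bf 207}, Longman, Harlow (1989).

\bibitem{Fe} H. Federer. {\sl Geometric Measure Theory.} Springer, New York (1969).

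\bibitem{GPP} A. Garroni, M. Ponsiglione, F. Prinari.
{\sl From $1$-homogeneous supremal functionals to difference quotients: relaxation and
$\Gamma$-convergence.} Calc. Var. Partial Differential Equations {\bf 27} (2006),
397--420.

\bibitem{GP} M.~S. Gelli, F. Prinari.
{\sl The role of intrinsic distances in the relaxation of $L^\infty$-functionals.}
arXiv:1802.06687 (2018).

\bibitem{GT} D. Gilbarg, N.~S. Trudinger.
{\sl Elliptic Partial Differential Equations of Second Order.} Second edition, Springer,
Berlin (1983).

\bibitem{GM} M. Gori, F. Maggi.
{\sl On the lower semicontinuity of supremal functionals.}
ESAIM Control Optim. Calc. Var. {\bf 9} (2003), 135--143.

\bibitem{Ke} A.~S. Kechris. {\sl Classical Descriptive Set Theory.}
Graduate Texts in Mathematics {\bf 156}, Springer, New York (1995).

\bibitem{Mc} O.~C. McGehee.
{\sl A proof of a statement of Banach about the weak$^*$ topology.}
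Michigan Math. J. {\bf 15} (1968), 135--140.

\bibitem{Os} M.~I. Ostrovskii.
{\sl Weak$^*$ closures and derived sets for convex sets in dual Banach spaces.}
arXiv:2112.04670 (2021).

\bibitem{PZ} F. Prinari, E. Zappale.
{\sl A relaxation result in the vectorial setting and $L^p$-approximation for
$L^\infty$-functionals.} arXiv:1909.11411 (2019).

\bibitem{Sa} D. Sarason. {\sl A remark on the weak-star topology of $\ell^\infty$.}
Studia Math. {\bf 30} (1968), 355--359.

\bibitem{Si} Z. Silber.
{\sl Weak$^*$ derived sets of convex sets in duals of non-reflexive spaces.}
arXiv:2101.10684 (2021).

\end{thebibliography}
\end{document}
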